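# A short proof of a corrected scalarization theorem for uncertain multiobjective optimization with countably many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez and Hernández stated that, for a solid ordering cone and a nearly subconvexlike objective, the weakly efficient solutions of an uncertain multiobjective problem with countably many scenarios are the minimizers of a weighted series plus weighted Banach–Mazur limits. We show that the necessary condition is false as stated, already for a convex quadratic problem in one variable. Under the same hypotheses, we prove the characterization with norm-one functionals vanishing on null sequences in place of Banach–Mazur limits. The proof consists of one separation and one truncation identity, and it uses no representation of the dual of $\ell_\infty$. We recover the published statement for Pareto problems whose consecutive scenario values differ by a null sequence, and for problems with a fixed cone and convergent data. For arbitrary cones, under the original hypotheses, a Banach–Mazur limit can be kept if it is taken along a suitable list of weighted scenarios.

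**Key words.** uncertainty, multiobjective optimization, weakly efficient solution, linear scalarization, generalized limit, Banach–Mazur limit

**MSC codes.** 90C29, 90C17, 46B45

## 1. Introduction.

When the data of an optimization problem depend on an unknown scenario, two decisions can be compared scenario by scenario. This is the vector approach to uncertainty, developed for scalar problems by Klamroth et al. [6]. With countably many scenarios, it leads to a vector optimization problem in a sequence space, and one asks which linear scalarizations produce its solutions.

For the Pareto order, Engau and Sigler [2] obtained sufficient conditions with summable weights. Gutiérrez and Hernández [3] allowed the ordering cone to vary with the scenario and showed that summable weights miss some weakly efficient solutions. Their main result [3, Theorem 4.12] states that adding a term built from Banach–Mazur limits gives all of them, provided that the ordering cone is solid and the objective is nearly subconvexlike. Its proof describes the dual of $\ell_\infty^m$, computes the polar of the ordering cone, and then separates two convex sets. We know of no other proof.

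That statement cannot be proved as printed, because its necessary condition is false (Example 3.6). The error lies in [3, Lemma 2.3(iii)]: a functional vanishing on null sequences need not be a multiple of a shift-invariant one.

In this paper we give a short proof of the corrected statement, Theorem 3.3. It has the hypotheses, the scalarization formula, and the sign conditions of [3]. Only the class of functionals in the limit term is enlarged, and the published sufficient condition is included unchanged. We separate one point from a closed cone and evaluate the resulting functional on the tails of a sequence. A single identity then yields the weights, their summability, the limit term, and its sign. The additional assertion of [3] on convergent data also needs a correction: it requires a convergent sequence in the interior of the ordering cone (Corollary 3.5 and Example 3.8).

The ingredients are classical. Separation under near subconvexlikeness goes back to Yang, Li, and Wang [10]. The splitting of a functional on $\ell_\infty$ into a summable and a singular part is a case of the Yosida–Hewitt decomposition [11], which Bewley [1] applied to prices. Taking the limit of a separating functional along truncations is the device of Prescott and Lucas [8]. For families of scalar functions, Montiel López and Ruiz Galán [7] obtain multipliers in $\ell_\infty^*$, and Hantoute, Kruger, and López [4] use summable weights together with an upper limit. Our contribution is the direct argument for scenario-dependent cones, the counterexamples, and the valid forms of the theorem.

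Section 2 fixes the notation. Section 3 proves the characterization and its special cases, gives the counterexamples, and obtains a version with Banach–Mazur limits for arbitrary cones. Section 4 treats periodic uncertainty and minmax solutions. No result of [3] is used.

## 2. Preliminaries.

Let $\mathbb N=\{1,2,\dots\}$. We write $\ell_\infty^m$, $c^m$, $c_0^m$, and $\ell_1^m$ for the spaces of bounded, convergent, null, and absolutely summable sequences $y=(y_k)_k$ in $\mathbb R^m$. The first three carry the norm $\|y\|=\sup_k\|y_k\|_\infty$. The $i$th component of $y$ is the real sequence $y^i$. The sequence $R_ny$ is obtained from $y$ by replacing its first $n$ terms with zeros. On $\ell_\infty$, we denote the shift by $Sz=(z_{k+1})_k$ and the sequence of ones by $\mathbf 1$. For $C\subseteq\mathbb R^m$, put $C^+=\{a\in\mathbb R^m:\langle a,v\rangle\ge0\text{ for all }v\in C\}$. Cones contain $0$, and $\operatorname{cone}H=\bigcup_{t\ge0}tH$.

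The problem is given by a nonempty set $X$, a map $f:X\times\mathbb N\to\mathbb R^m$, and nontrivial pointed convex cones $D_k\subseteq\mathbb R^m$, not necessarily closed. Each trajectory $f^x:=(f(x,k))_k$ is assumed to be bounded. Trajectories are ordered by the convex cone
$$P:=\{p\in\ell_\infty^m:p_k\in D_k\text{ for all }k\}.$$
It is called *solid* if $\operatorname{int}P\ne\emptyset$. Since $P\neq\ell_\infty^m$, we have $0\notin\operatorname{int}P$.

**Definition 2.1.** *Let $P$ be solid and $x_0\in X$, and put $A:=\{f^x-f^{x_0}:x\in X\}$.*

- *The point $x_0$ is weakly efficient, written $x_0\in\mathrm{WE}(P)$, if $A\cap(-\operatorname{int}P)=\emptyset$.*
- *The map $f-f^{x_0}$ is nearly $P$-subconvexlike if $\operatorname{cl}\operatorname{cone}(A+P)$ is convex.*

The second property holds when $X$ is convex and every $f(\cdot,k)$ is $D_k$-convex, that is, when $tf^x+(1-t)f^{x'}\in f^{tx+(1-t)x'}+P$ for $x,x'\in X$ and $t\in[0,1]$. Indeed, $A+P$ is then convex.

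We distinguish three classes $\mathbb L\subseteq\mathbb G\subseteq\mathbb T$ of linear functionals on $\ell_\infty$:

- $\mathbb T$ consists of the functionals of norm one that vanish on $c_0$.
- $\mathbb G$ consists of the positive elements of $\mathbb T$. These are the *generalized limits*, that is, the positive extensions of the ordinary limit, or equivalently the linear functionals dominated by $\limsup$.
- $\mathbb L$ consists of the elements $\Lambda\in\mathbb G$ with $\Lambda\circ S=\Lambda$. These are the *Banach–Mazur limits*.

It is classical that $\mathbb L\neq\emptyset$, and we fix $B\in\mathbb L$. For $\Lambda=(\Lambda^1,\dots,\Lambda^m)\in\mathbb T^m$, put $\Lambda(y):=(\Lambda^1(y^1),\dots,\Lambda^m(y^m))$.

**Definition 2.2.** *Let $\mathbb A$ be one of $\mathbb L,\mathbb G,\mathbb T$. An $\mathbb A$-multiplier is a triple $(\xi,\alpha,\Lambda)\in\ell_1^m\times\mathbb R^m\times\mathbb A^m$ such that*
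$$(\xi,\alpha)\ne(0,0),\qquad \xi_k\in D_k^+\ \text{ for all }k,\qquad\alpha\in\Lambda(P)^+.$$
*It defines the functional*
$$\lambda(y):=\sum_{k=1}^\infty\langle\xi_k,y_k\rangle+\langle\alpha,\Lambda(y)\rangle,\qquad y\in\ell_\infty^m. \tag{2.1}$$
*The multiplier supports $x_0$ if $\lambda(f^{x_0})\le\lambda(f^x)$ for all $x\in X$.*

*Remark* 2.3. In these terms, [3, Theorem 4.12] asserts the following. If $P$ is solid and $f-f^{x_0}$ is nearly $P$-subconvexlike, then $x_0\in\mathrm{WE}(P)$ if and only if an $\mathbb L$-multiplier supports $x_0$. If all trajectories converge, then $\Lambda(f^x)$ may be replaced with $\lim_kf(x,k)$.

We use the Hahn–Banach theorem (see, e.g., [5, Chapter 3]) in the following form: *if $K$ is a closed convex cone in a normed space and $y\notin K$, then some continuous linear functional is nonnegative on $K$ and negative at $y$.* Subsection 3.4 also uses dominated extension and separation in $\mathbb R^m$.

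## 3. Characterizations through linear scalarization.

The complete proof of the main result is formed by the proofs of Theorems 3.1 and 3.3.

### 3.1. Necessary conditions.

**Theorem 3.1.** *Let $P$ be solid and $f-f^{x_0}$ nearly $P$-subconvexlike. If $x_0\in\mathrm{WE}(P)$, then a $\mathbb T$-multiplier supports $x_0$.*

*Proof.* The closed convex cone $K:=\operatorname{cl}\operatorname{cone}(A+P)$ contains $A$ and $P$, because $0\in A\cap P$. Suppose that $t(a+p)\in-\operatorname{int}P$ with $t\ge0$, $a\in A$, and $p\in P$. Then $t>0$ and $-a\in p+\operatorname{int}P\subseteq\operatorname{int}P$, contrary to weak efficiency. Hence the nonempty open set $-\operatorname{int}P$ misses $K$. Separating one of its points from $K$ gives a continuous linear functional $\lambda\ne0$ that is nonnegative on $P$ and on $A$. It remains to write $\lambda$ in the form (2.1).

Let $\xi_k\in\mathbb R^m$ represent $\lambda$ on the sequences that vanish outside the index $k$. Such a sequence lies in $P$ if its $k$th term lies in $D_k$, so $\xi_k\in D_k^+$. By linearity,
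$$\lambda(y)=\sum_{k=1}^n\langle\xi_k,y_k\rangle+\lambda(R_ny). \tag{3.1}$$
Take for $y_k$ the vector of signs of $\xi_k$ if $k\le n$, and $y_k=0$ otherwise. This gives $\sum_{k\le n}\|\xi_k\|_1\le\|\lambda\|$, so $\xi\in\ell_1^m$. By (3.1), the limit
$$\nu(y):=\lim_{n\to\infty}\lambda(R_ny)=\lambda(y)-\sum_{k=1}^\infty\langle\xi_k,y_k\rangle \tag{3.2}$$
exists and defines a continuous linear functional. It vanishes on $c_0^m$, where $\|R_ny\|\to0$. It is nonnegative on $P$, since $R_nP\subseteq P$.

Write $\nu(y)=\sum_i\nu^i(y^i)$ with $\nu^i\in\ell_\infty^*$. Put $\alpha_i:=\|\nu^i\|$ and $\Lambda^i:=\nu^i/\alpha_i$, with $\Lambda^i:=B$ if $\alpha_i=0$. Then $\Lambda\in\mathbb T^m$ and $\nu=\langle\alpha,\Lambda(\cdot)\rangle$. Thus (2.1) holds and $\alpha\in\Lambda(P)^+$. Finally, $(\xi,\alpha)\ne(0,0)$ because $\lambda\ne0$. ∎

*Remark* 3.2. Formula (3.2) takes over the roles of [3, Lemma 2.3 and Theorems 2.4 and 4.4]. Tails also appear in the proof of the last of these, where they verify the sign of a limit term supplied by a representation theorem. Here they define that term, so its sign is immediate and no representation theorem is needed.

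### 3.2. Sufficient conditions and characterizations.

**Theorem 3.3.** *Let $P$ be solid and $f-f^{x_0}$ nearly $P$-subconvexlike. Then $x_0\in\mathrm{WE}(P)$ if and only if a $\mathbb T$-multiplier supports $x_0$. The "if" part holds without the convexity assumption.*

*Proof.* Necessity is Theorem 3.1. Conversely, let a $\mathbb T$-multiplier support $x_0$. Its functional $\lambda$ is nonnegative on $P$. It is also nonzero: if $\xi_k\neq0$, test it on sequences supported at $k$, and if $\xi=0$, note that some $\alpha_i\Lambda^i$ is nonzero. Choose $v$ with $\lambda(v)>0$. For $p\in\operatorname{int}P$ and small $t>0$ we have $p-tv\in P$, whence
$$\lambda(p)\ge t\lambda(v)>0. \tag{3.3}$$
Since $\lambda\ge0$ on $A$, the set $A$ misses $-\operatorname{int}P$. ∎

As $\mathbb L\subseteq\mathbb G\subseteq\mathbb T$, the sufficient condition also holds for the two smaller classes. The next corollaries give cases in which these classes suffice for necessity.

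**Corollary 3.4.** *Let $D_k=\mathbb R_+^m$ for all $k$, and let $f-f^{x_0}$ be nearly $P$-subconvexlike.*

(i) *We have $x_0\in\mathrm{WE}(P)$ if and only if a $\mathbb G$-multiplier supports $x_0$.*

(ii) *If $f(x,k+1)-f(x,k)\to0$ as $k\to\infty$ for every $x\in X$, then $x_0\in\mathrm{WE}(P)$ if and only if an $\mathbb L$-multiplier supports $x_0$.*

*Proof.* Here $P$ is solid, and only necessity needs a proof. In the proof of Theorem 3.1, each $\nu^i$ is positive because $\nu\ge0$ on $P$. Hence $\Lambda\in\mathbb G^m$ and $\alpha\in\mathbb R^m_+$, which gives (i).

For (ii), define $\widetilde\Lambda^i(z):=B\big((\Lambda^i(S^nz))_n\big)$. This functional is a positive extension of the limit, and it inherits shift invariance from $B$. If $Sz-z\in c_0$, then $\Lambda^i(S^nz)=\Lambda^i(z)$ for all $n$, so $\widetilde\Lambda^i(z)=\Lambda^i(z)$. Thus $\widetilde\Lambda(f^x)=\Lambda(f^x)$ for all $x$, and $(\xi,\alpha,\widetilde\Lambda)$ is an $\mathbb L$-multiplier supporting $x_0$. ∎

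For convergent data, put $\underline D:=\{\lim_kp_k:p\in P\cap c^m\}$.

**Corollary 3.5.** *Suppose that all trajectories converge, that $\operatorname{int}P\cap c^m\ne\emptyset$, and that $f-f^{x_0}$ is nearly $P$-subconvexlike. Then $x_0\in\mathrm{WE}(P)$ if and only if $x_0$ minimizes*
$$x\mapsto\sum_{k=1}^\infty\langle\xi_k,f(x,k)\rangle+\Big\langle\beta,\lim_{k\to\infty}f(x,k)\Big\rangle \tag{3.4}$$
*for some nonzero pair $(\xi,\beta)\in\ell_1^m\times\underline D^+$ with $\xi_k\in D_k^+$ for all $k$.*

*If all $D_k$ equal one solid cone $D$, then the condition on $\operatorname{int}P$ is automatic, and $(\xi,\beta,(B,\dots,B))$ is an $\mathbb L$-multiplier supporting $x_0$.*

*Proof.* Take a $\mathbb T$-multiplier supporting $x_0$ and put $\beta_i:=\alpha_i\Lambda^i(\mathbf 1)$. A convergent sequence is a constant plus a null sequence, so $\langle\alpha,\Lambda(y)\rangle=\langle\beta,\lim_ky_k\rangle$ on $c^m$. Hence $\beta\in\underline D^+$ and $x_0$ minimizes (3.4). By (3.3), $\lambda$ does not vanish on $c^m$, so $(\xi,\beta)\ne(0,0)$.

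Conversely, such a pair defines a nonzero linear functional on $c^m$ that is nonnegative on $P\cap c^m$. The argument for (3.3), with $v\in c^m$, shows that it is positive on $\operatorname{int}P\cap c^m$. Since $A\subseteq c^m$, it follows that $x_0\in\mathrm{WE}(P)$.

Finally, let $D_k=D$ for all $k$. Constant sequences with value in $\operatorname{int}D$ belong to $\operatorname{int}P$. Moreover, $D\subseteq\underline D$, so $\beta\in D^+$. For $p\in P$ we obtain $\sum_i\beta_iB(p^i)=B\big((\langle\beta,p_k\rangle)_k\big)\ge0$, as required. ∎

### 3.3. Counterexamples.

Each departure from the published statement is needed. In the following examples $P$ is solid and $f(\cdot,k)$ is $D_k$-convex, so the hypotheses of [3, Theorem 4.12] hold.

*Example* 3.6 (shift invariance fails). Let $m=1$, $D_k=\mathbb R_+$, $X=\mathbb R$, and
$$f(x,k)=x^2-b_kx,\qquad b_k=\begin{cases}1&\text{if $k$ is odd},\\ 1/k&\text{if $k$ is even}.\end{cases}$$
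If $x\ne0$, then $f(x,k)>0=f(0,k)$ for all large even $k$. Hence $0\in\mathrm{WE}(P)$.

Let $(\xi,\alpha,\Lambda)$ be an $\mathbb L$-multiplier, so that $\xi_k\ge0$ and $\alpha\ge0$. Since $b+Sb$ converges to $1$, we have $\Lambda(b)=1/2$. Therefore
$$\lambda(f^x)=\lambda(\mathbf 1)x^2-\lambda(b)x,\qquad\lambda(b)=\sum_{k=1}^\infty\xi_kb_k+\frac\alpha2>0.$$
This function is negative for small $x>0$, so no $\mathbb L$-multiplier supports $0$.

Thus [3, Theorems 4.6, 4.7, and 4.12] are false as stated. A supporting $\mathbb G$-multiplier is given by $\xi=0$, $\alpha=1$, and $\Lambda(z)=B((z_{2k})_k)$. This functional is not of the form claimed in [3, Lemma 2.3(iii)].

*Example* 3.7 (positivity fails beyond the Pareto order). Let $m=2$ and let every $D_k$ be the self-dual cone $\{(u,v):v\ge|u|\}$. On $X=\mathbb R^3$, define
$$f(x,k)=\big(x_1+(-1)^kx_2,\ x_2+x_3/k\big).$$
If $-f^x\in\operatorname{int}P$, there is $\varepsilon>0$ such that
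$$-x_2-x_3/k-\varepsilon\ge|x_1+(-1)^kx_2|\qquad\text{for all }k.$$
Let $k\to\infty$ through even and through odd values and average the two inequalities. This gives $-x_2-\varepsilon\ge|x_2|$, which is impossible. Hence $0\in\mathrm{WE}(P)$.

Suppose that a $\mathbb G$-multiplier supports $0$, and write $\xi_k=(u_k,v_k)$. The linear function $x\mapsto\lambda(f^x)$ has a minimizer, so it is zero. Its coefficient of $x_3$ is $\sum_kv_k/k$, and $v_k\ge|u_k|$, so $\xi=0$. The coefficient of $x_1$ now gives $\alpha_1=0$, and that of $x_2$ then gives $\alpha_2=0$, a contradiction. Thus $\mathbb T$ cannot be replaced with $\mathbb G$ in Theorem 3.3, even for a fixed polyhedral cone.

*Example* 3.8 (convergent data). Let $P$ be any solid cone of the above form with $\operatorname{int}P\cap c^m=\emptyset$. For instance, take $m=1$ and $D_k=(-1)^k\mathbb R_+$. Fix $e\in\operatorname{int}P$ and define, on $X=\mathbb R^m\times\mathbb R$,
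$$f((v,t),k)=v+te_k/k.$$
All trajectories converge, so every point is weakly efficient. Let $\xi\in\ell_1^m$ with $\xi_k\in D_k^+$, and let $\beta\in\mathbb R^m$. The function (3.4) is
$$\Big\langle\beta+\sum_k\xi_k,\,v\Big\rangle+t\sum_k\frac{\langle\xi_k,e_k\rangle}k,$$
and it has a minimizer only if it is zero. Since $e_k\in\operatorname{int}D_k$, this forces $\xi=0$ and then $\beta=0$. Hence, for solid $P$, the condition $\operatorname{int}P\cap c^m\ne\emptyset$ is exactly what makes the characterization in Corollary 3.5 valid for all admissible $f$.

### 3.4. Banach–Mazur limits for arbitrary cones.

A Banach–Mazur limit can be kept under the original hypotheses if the scenarios are weighted and repeated before the limit is taken. The last step of the proof is the standard construction of such a limit from a generalized limit and an averaging operator (see [9] for Cesàro means).

**Theorem 3.9.** *Let $P$ be solid. There are integers $k_n\to\infty$ and a bounded sequence of vectors $a_n\in D_{k_n}^+$, independent of $X$, $f$, and $x_0$, with the following property. If $f-f^{x_0}$ is nearly $P$-subconvexlike, then $x_0\in\mathrm{WE}(P)$ if and only if $x_0$ minimizes*
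$$x\mapsto\sum_{k=1}^\infty\langle\xi_k,f(x,k)\rangle+\gamma\,L\big((\langle a_n,f(x,k_n)\rangle)_n\big)$$
*for some $L\in\mathbb L$ and some nonzero pair $(\xi,\gamma)\in\ell_1^m\times\mathbb R_+$ with $\xi_k\in D_k^+$ for all $k$.*

*Proof.* Fix $e\in P$ and $r>0$ such that the closed ball of radius $r$ about $e$ lies in $P$. Then $\langle a,e_k\rangle\ge r\|a\|_1$ for all $a\in D_k^+$. Hence the sets
$$H_k:=\{a\in D_k^+:\langle a,e_k\rangle=1\}$$
are uniformly bounded. If $v\notin D_k$, separation in $\mathbb R^m$ gives a nonzero $a\in D_k^+$ with $\langle a,v\rangle\le0$, and we may rescale it to lie in $H_k$. Thus $H_k\ne\emptyset$, and
$$\langle a,v\rangle>0\ \text{ for all }a\in H_k\quad\Longrightarrow\quad v\in D_k. \tag{3.5}$$

Choose a finite set $N_k\subseteq H_k$ that is $(1/k)$-dense in $H_k$ for $\|\cdot\|_1$. Enumerate the pairs $(k,a)$ with $a\in N_k$ as $(j_s,h_s)$, $s\in\mathbb N$, so that $j_s\to\infty$. Form the sequence $(k_n,a_n)_n$ by writing the $s$th pair $s$ times in succession, and let $I_s$ be the block of indices that it occupies.

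The functional in the statement is nonnegative on $P$, and its value at $e$ is $\sum_k\langle\xi_k,e_k\rangle+\gamma>0$. Sufficiency therefore follows as in (3.3).

For necessity, take $\lambda$, $\xi$, and $\nu$ from the proof of Theorem 3.1. Put $\gamma:=\nu(e)\geq0$ and $Ty:=(\langle h_s,y_{j_s}\rangle)_s$. Let $t>\limsup Ty$. Passing from $N_k$ to $H_k$ increases the supremum of $\langle\cdot,y_k\rangle$ by at most $\|y\|/k$. Thus, for all large $k$, we have $\langle a,te_k-y_k\rangle>0$ for every $a\in H_k$. By (3.5), $R_n(te-y)\in P$ for all large $n$, and (3.2) gives $\nu(y)\le\gamma t$. Consequently,
$$\nu(y)\le\gamma\limsup Ty\qquad\text{for all }y\in\ell_\infty^m.$$

If $\gamma=0$, then $\nu=0$, and we put $G:=B$. Otherwise, $Ty\mapsto\nu(y)/\gamma$ is a well-defined linear functional on the range of $T$, dominated by $\limsup$. The Hahn–Banach theorem extends it to some $G\in\mathbb G$. In both cases $\nu=\gamma\,G\circ T$. Define
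$$L(z):=G\Big(\Big(\frac1s\sum_{n\in I_s}z_n\Big)_s\Big).$$
This is a generalized limit. The mean of $Sz-z$ over $I_s$ has modulus at most $2\|z\|/s$, so $L\in\mathbb L$. By construction, $L\big((\langle a_n,y_{k_n}\rangle)_n\big)=G(Ty)$. Hence the function in the statement is $x\mapsto\lambda(f^x)$, and $(\xi,\gamma)\neq(0,0)$ because $\lambda\ne0$. ∎

## 4. Applications.

We return to two classes of problems considered in [3].

### 4.1. Periodic uncertainty.

The following statement is [3, Corollary 4.14]. Its published proof relies on the false necessary condition, but the result is true.

**Corollary 4.1.** *Let $X$ be convex, and let each $D_k$ be solid and each $f(\cdot,k)$ be $D_k$-convex. Suppose that $D_k$ and $f(\cdot,k)$ have a common period $q$ in $k$. Then $x_0\in\mathrm{WE}(P)$ if and only if $x_0$ minimizes $\sum_{j=1}^q\langle\mu_j,f(\cdot,j)\rangle$ for some $\mu_j\in D_j^+$, not all zero.*

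*Proof.* A $q$-periodic sequence $e$ with $e_j\in\operatorname{int}D_j$ belongs to $\operatorname{int}P$. Let $x_0\in\mathrm{WE}(P)$ and take $\lambda$ from Theorem 3.1. On $q$-periodic sequences it has the form $\sum_{j\le q}\langle\mu_j,y_j\rangle$. Its nonnegativity on $P$ gives $\mu_j\in D_j^+$, and $\lambda(e)>0$ shows that some $\mu_j$ is nonzero. For the converse, apply Theorem 3.3 with $\xi=(\mu_1,\dots,\mu_q,0,0,\dots)$ and $\alpha=0$. ∎

For convex quadratic Pareto problems on $\mathbb R^n$, setting the gradient of this sum equal to zero gives [3, Theorem 5.1].

### 4.2. Minmax robust solutions.

**Corollary 4.2.** *Let $m=1$ and $D_k=\mathbb R_+$, and let $X$ and all $f(\cdot,k)$ be convex. If $x_0$ minimizes $\sup_kf(\cdot,k)$, then a $\mathbb G$-multiplier supports $x_0$.*

*Proof.* If $f^{x_0}-f^x\in\operatorname{int}P$, then $f(x,k)\le f(x_0,k)-\varepsilon$ for some $\varepsilon>0$ and all $k$. This contradicts minimality, so $x_0\in\mathrm{WE}(P)$ and Corollary 3.4(i) applies. ∎

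*Remark* 4.3. In Example 3.6 we have $\sup_kf(x,k)\ge x^2$, so $0$ is the unique minmax solution. Hence $\mathbb G$ cannot be replaced with $\mathbb L$ in Corollary 4.2, contrary to [3, Theorem 5.5]. A related minimax formula, with $\limsup$ in place of a generalized limit, is [4, Proposition 3.1].

## References

[1] T. F. Bewley, *Existence of equilibria in economies with infinitely many commodities*, J. Econom. Theory, 4 (1972), pp. 514–540.

[2] A. Engau and D. Sigler, *Pareto solutions in multicriteria optimization under uncertainty*, European J. Oper. Res., 281 (2020), pp. 357–368.

[3] C. Gutiérrez and E. Hernández, *Efficient solutions in uncertain multiobjective optimization with countably many scenarios*, SIAM J. Optim., 36 (2026), pp. 409–433.

[4] A. Hantoute, A. Y. Kruger, and M. A. López, *Strong duality in infinite convex optimization*, preprint, arXiv:2507.04217, 2025.

[5] J. Jahn, *Vector Optimization*, 2nd ed., Springer, Heidelberg, 2011.

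[6] K. Klamroth, E. Köbis, A. Schöbel, and C. Tammer, *A unified approach to uncertain optimization*, European J. Oper. Res., 260 (2017), pp. 403–420.

[7] P. Montiel López and M. Ruiz Galán, *Revisiting the Hahn–Banach theorem and nonlinear infinite programming*, preprint, arXiv:1610.00885, 2016.

[8] E. C. Prescott and R. E. Lucas, Jr., *A note on price systems in infinite dimensional space*, Internat. Econom. Rev., 13 (1972), pp. 416–422.

[9] E. Semenov, F. Sukochev, A. Usachev, and D. Zanin, *Banach limits and traces on $\mathcal L_{1,\infty}$*, Adv. Math., 285 (2015), pp. 568–628.

[10] X. M. Yang, D. Li, and S. Y. Wang, *Near-subconvexlikeness in vector optimization with set-valued functions*, J. Optim. Theory Appl., 110 (2001), pp. 413–427.

[11] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.
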